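# Reward Teaching for Arbitrary No-Regret Clients: Optimal Rates and a Sharp Threshold in the Federation Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reward teaching, the server of a federated multi-armed bandit (FMAB) system adjusts the rewards of self-interested clients so that they settle on the globally optimal arm, which the server must learn along the way. Logarithmic regret and adjustment cost are known for UCB1 and $\varepsilon$-greedy clients, and it was left open whether every no-regret client can be taught. This work answers the question for clients known only to have anytime expected regret $O(r(t))$ in stochastic environments. With Bernoulli rewards and a fixed number of clients, the optimal worst-case sum of regret and cost is $\Theta(T(r(\log T)/\log T)^q)$, where the global optimum survives the removal of any $q-1$ clients. Teaching is thus always possible, but only at a nearly linear price, even if the server knows the clients' algorithm. A sufficiently large federation removes this obstacle. For logarithmic-regret clients, at least three arms, global gap $\Delta$ and local means in $[a,1-a]$, the critical number of clients is
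$$M_c=\frac{(1-2a)\log T}{\Delta\log\log T}.$$
With $M\sim\beta M_c$ clients, the optimal sum is $T^{1-\beta+o(1)}$ for $\beta\le1$ and $M(\log T)^{1+o(1)}$ for $\beta>1$. A constant multiple of $M_c$ clients suffices for the optimal order $M\log T$.

## I. Introduction

In FMAB [2], [3], several clients face different local bandit models, and a server wants them to play the arm that is best on average. Most designs prescribe what the clients do. Shi, Xiong, Shen and Yang [1] introduced *reward teaching* for systems in which the clients cannot be reprogrammed. Each client runs its own bandit algorithm, and the server can only alter the rewards that it sees.

A server that cannot change its clients often cannot inspect them either. A base station, for example, may know that the devices in its cell learn good channels without knowing how. The logarithmic guarantees of [1] require an analysis of each client algorithm, and they are proved for UCB1 and $\varepsilon$-greedy with different server parameters. Section VI-C of [1] asks whether the guarantees extend to any no-regret client.

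There is reason to expect that they do. If the target arm is known, every logarithmic-regret client can be taught at logarithmic cost [5]. If the clients obey the server, the target can be learned with logarithmic regret [2]. This work shows that the combination of the two tasks is exponentially more expensive than either one, and determines how many clients are needed to make it cheap again.

The contributions are as follows, where *loss* means global regret plus adjustment cost.

- **A lower bound for all servers.** Every anytime logarithmic-regret algorithm can be modified, adding only a constant to its regret in each environment, so that any server suffers loss $T/\mathrm{polylog}\,T$. Asymptotic optimality of the clients therefore does not make them cheap to teach (Theorem 5).

- **The optimal rate for a fixed federation.** The protocol *Teaching-At-Deadline* (TAD) uses only the clients' regret bound. Its loss is $O(T(r(\log T)/\log T)^q)$, and no server can guarantee a smaller order (Theorem 9).

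- **A sharp threshold.** The protocol *Teaching-While-Verifying* (TWV) attains the optimal exponent of $T$ below the critical size $M_c$ and nearly logarithmic loss per client above it. With $O(\log T/\log\log T)$ clients it meets the $O(M\log T)$ design goal of [1] for arbitrary mixtures of logarithmic-regret clients (Theorems 10 and 11).

## II. Related Works

**FMAB and reward teaching.** Federated regret minimization and best-arm identification with cooperating clients are studied in [2]–[4]. The model used here is that of [1]. TAD borrows from [1] the idea of showing constant rewards while learning. The use of agents' own exploration as a source of information for a principal appears in [15].

**Reward poisoning.** Attacks that force a prescribed arm are known for specific algorithms [6], unknown stochastic bandit algorithms [5], [7], adversarial bandit algorithms [8] and warm-started algorithms [9]. The teaching phases below use the suppression attack of [5]. In all of these works the target is given in advance, so the obstacle studied here does not arise.

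**Learners that test their rewards.** Consistency tests inside a bandit algorithm appear in [11]. The closest precursor of our lower bound is [10], which shows that a homogeneity test, together with the first reward a learner observes, can rule out a stealthy attack. Our hard client also compares early and late rewards. Here, however, stealth is not required. The client must pay for its test and its reaction out of its regret bound, and the server fails only because it learns the target too late.

**Exploration and regret tails.** Lemma 6 is a form of the change-of-measure argument of Lai and Robbins [12]. Anytime and optimized bandit algorithms are known to have heavy regret tails [13], [14]. The results below show that rare events of this kind determine the price of teaching.

## III. Problem Formulation

### A. Federated Multi-armed Bandits

There are $K\ge2$ arms and $M$ clients. In round $t$, client $m$ pulls an arm $\pi_m(t)$. Arm $k$ at client $m$ generates independent rewards with mean $\mu_{k,m}\in[a,1-a]$, where $a\in(0,1/2)$ is a known constant. Put $w:=1-2a$. True rewards are Bernoulli, except in Section VII-C.

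The global mean of arm $k$ is $\nu_k:=\frac1M\sum_m\mu_{k,m}$. Its maximizer $k_\dagger$, the *target*, is assumed unique. Let $\Delta_k:=\nu_{k_\dagger}-\nu_k$ and $\Delta_{\min}:=\min_{k\ne k_\dagger}\Delta_k$. Write $N_{k,m}(t)$ for the number of pulls of arm $k$ by client $m$ up to round $t$. The index $m$ is dropped when only one client is discussed.

### B. Reward Teaching and Learning Objectives

In each round, the server observes every client's arm and true reward. It adds an adjustment $\sigma_m(t)$ to the reward of client $m$, keeping the result in $[0,1]$. The client sees only the adjusted reward. The server may randomize and may use all of its observations. Its regret, cost and loss are
$$R_F(T):=\mathbb E\sum_{m,\,t\le T}\Delta_{\pi_m(t)},\qquad C_F(T):=\mathbb E\sum_{m,\,t\le T}|\sigma_m(t)|,\qquad L(T):=R_F(T)+C_F(T).$$
One pull contributes at most $2$ to the loss.

### C. Client Strategies

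A strategy $\Pi$ maps a client's own history and internal randomness to an arm. Strategies are *anytime*: they are defined for all rounds and do not receive $T$. Different clients may use different strategies, and their internal randomness is private and independent.

An *environment* $P=(P_1,\dots,P_K)$ gives i.i.d. rewards with law $P_k$ on $[0,1]$ to arm $k$. Let $\mathrm{Reg}(t;\Pi,P)$ be the expected pseudo-regret of $\Pi$ in $P$ after $t$ rounds.

Fix a nondecreasing function $r$ such that $r(t)/t$ is nonincreasing and $1+\log t\le r(t)=O(t^\alpha)$ for some $\alpha<1$. Also fix any finite function $A(g)\ge16K/g$ on $(0,1]$.

**Definition 1 (No-regret clients).** The class $\mathcal C$ consists of the strategies with
$$\mathrm{Reg}(t;\Pi,P)\le A(g)\,r(t)$$
for all $t\ge1$, all $g\in(0,1]$, and all environments whose suboptimal arms are at least $g$ below the best mean.

In such an environment, the expected number of suboptimal pulls is at most $B(g)r(t)$, where $B(g):=A(g)/g$. UCB1 has regret at most $(8K/g)(1+\log t)$ [16, Theorem 1], so it lies in $\mathcal C$. The server knows $A$ and $r$. Nothing is assumed about a client's response to rewards that are not i.i.d.

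**Definition 2 (Stability).** An instance is *$q$-stable* if $k_\dagger$ remains the unique global optimum after any $q-1$ clients are removed. Equivalently,
$$\Gamma_q:=\min_{|S|=M-q+1}\ \min_{k\ne k_\dagger}\ \sum_{m\in S}(\mu_{k_\dagger,m}-\mu_{k,m})>0.$$

Every instance is $1$-stable, and $\Gamma_q\ge M\Delta_{\min}-(q-1)w$. In an $M$-stable instance all clients already prefer $k_\dagger$, so the relevant range is $1\le q<M$.

## IV. The Price of Coupling and Design Objectives

The server must show rewards before it knows the target, and a client may hold it to what it has shown. The following modification of a base strategy $\Pi$ does so.

**The auditing client.** Fix $\epsilon\in(0,1/2)$. The client privately draws an integer $D\ge0$ and an arm $F$. If $D=0$, it runs $\Pi$.

Otherwise, it first pulls $F$ for $D$ rounds and records the average reward $\bar X$. Each later round is either *regular* or a *hedge*. In a regular round, $\Pi$ chooses the arm and receives the reward. No other round is passed to $\Pi$.

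Suppose that a regular round pulls arm $k$, that $k$ now has at least $D$ regular pulls, and that their average reward is $\hat\mu$. If the next round has index at most $H:=e^{2\epsilon^2D}$, it is a hedge in the following two cases.

- If $k\ne F$ and $\hat\mu<\bar X-2\epsilon$, the hedge pulls $F$.
- If $k=F$ and $\hat\mu>\bar X+2\epsilon$, the hedge pulls the first arm other than $F$.

All other rounds after round $D$ are regular. Call the resulting strategy $\Pi'$.

**Lemma 3 (Regret of auditing).** For every $t$ and $P$,
$$\mathrm{Reg}(t;\Pi',P)\le \mathrm{Reg}(t;\Pi,P)+\mathbb E\big[\mathbf 1\{D\ge1\}\,\mathrm{Reg}(t\wedge\lfloor H\rfloor;\Pi,P)\big]+\mathbb E[D\wedge t]+(K+2)\,\mathbb P(D\ge1).$$

**Lemma 4 (Conflicting instances).** Let $\mu$ and $\mu'$ have targets $1$ and $2$, respectively, and let both have $\Delta_{\min}\ge\Delta$. Let $f_1=1,f_2,\dots,f_q$ be arms. Assume that:

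- the instances agree on arm $f_m$ of client $m$ for $m\le q$, and on all arms of the other clients;
- $\mu_{1,1}-\mu'_{2,1}\ge8\epsilon$.

Let clients $1,\dots,q$ be auditing clients. Let $T\ge8$, and let $d$ be an integer with $\log T/(2\epsilon^2)\le d\le T/4$. Then every server has, on at least one of the two instances,
$$L(T)\ge\frac{\min\{\Delta,\epsilon\}}{32}\,T\prod_{m\le q}\mathbb P(D_m=d,\ F_m=f_m).$$

**Theorem 5 (Lower bounds).** Fix $K\ge2$ and $1\le q<M$. There are two $q$-stable instances with the following properties. All clients run the stated strategy. The bound holds for every server on at least one of the two instances, even if the server knows the strategy and the pair.

(a) For every large $T$, some strategy in $\mathcal C$ forces
$$L(T)=\Omega\Big(T\Big(\frac{r(\log T)}{\log T}\Big)^q\Big).$$

(b) For every strategy $\Pi$ and every $\eta\in(0,1)$, there is a single strategy $\Pi'$ with
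$$\mathrm{Reg}(t;\Pi',P)\le(1+\eta)\,\mathrm{Reg}(t;\Pi,P)+(K+3)\eta\quad\text{for all }t,P$$
that forces, for all large $T$,
$$L(T)=\Omega\Big(\frac{T}{(\log T)^q(\log\log T)^{2q}}\Big).$$
In every environment where $\Pi$ has regret $O(\log t)$, the regret of $\Pi'$ exceeds it by at most $O(1)$.

*Remark 1.* The regret bound in Definition 1 must hold at all times. Suppose it were required only at time $T$. The clients could then take $D=\lceil\log T/(2\epsilon^2)\rceil$ and $F_m=f_m$ deterministically, with UCB1 as the base. Their regret at time $T$ would be $O(\log T)$ by Lemma 3, and Lemma 4 would give $L(T)=\Omega(T)$.

**Design objectives.** Two goals remain: to match Theorem 5(a) for fixed $M$, and to reach logarithmic loss per client with as few clients as possible.

## V. TAD: Algorithm Design

The learning phase in [1] continues until every client has sampled every arm often enough. A general client can make this wait long, and each false reward shown on the target weakens what its regret bound implies afterwards. TAD therefore stops at a fixed deadline and ignores the clients that have explored least.

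**Algorithm 1 (TAD).** *Parameters:* a deadline $\tau$ and an integer $q$.

1. In rounds $1,\dots,\tau$, show reward $0$ for every pull.
2. Discard the $q-1$ clients with the smallest values of $n_m:=\min_kN_{k,m}(\tau)$, breaking ties by index.
3. Let $\hat k$ maximize the sum, over the remaining clients, of the sample means of the true rewards. An empty sample has mean $0$.
4. After round $\tau$, show every client the true reward on $\hat k$ and $0$ on all other arms.

The choice $q=1$ is valid for every instance.

## VI. TAD: Theoretical Analysis

The analysis in [1] rests on an exploration property and a warm-start property, verified separately for each client algorithm. The next two lemmas give versions of both for all of $\mathcal C$. Proofs are in Appendix B.

**Lemma 6 (Forced exploration).** Let $\Pi\in\mathcal C$ and $0<g\le h<1$. Suppose that replacing $P_k$ by $(1-h)P_k+h\,\mathrm{Ber}(1)$ puts arm $k$ at least $g$ above every other arm of $P$. Then
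$$\mathbb E_P\big[(1-h)^{N_k(t)}\big]\le\frac{4B(g)r(t)}t,\qquad\text{and hence}\qquad \mathbb P_P(N_k(t)<n)\le\frac{4B(g)r(t)}{(1-h)^n\,t}.$$

**Lemma 7 (Warm start).** Suppose that, given a client's internal randomness, history and current arm $k$, the reward shown in round $t$ has a law $Q_t\le\Lambda_tP_k$ as measures. Suppose that $Q_t$ and $\Lambda_t\ge1$ depend only on the history and the arm, and that $\prod_t\Lambda_t\le\Lambda$ along every history. Then $\mathbb E f\le\Lambda\,\mathbb E_Pf$ for every nonnegative function $f$ of a finite history.

In this situation we say that the run is *$\Lambda$-dominated by $P$*.

**Lemma 8 (Learning phase of TAD).** On a $q$-stable instance with clients in $\mathcal C$, let $g:=1-e^{-\Gamma_q^2/(Mq)}$. Then
$$\mathbb P(\hat k\ne k_\dagger)\le K\binom Mq\Big(\frac{4KB(g)r(\tau)}\tau\Big)^q.$$

**Theorem 9 (Optimal rate for a fixed federation).** Fix $K\ge2$ and $1\le q<M$, and let $\tau=\big\lfloor\frac{(1-\alpha)\log T}{2\log(1/a)}\big\rfloor$. On every $q$-stable instance, uniformly over clients in $\mathcal C$, TAD has
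$$L(T)=O\Big(T\Big(\frac{r(\log T)}{\log T}\Big)^q\Big).$$
No server guarantees a smaller order on all $q$-stable instances.

For $q=1$, the server's optimal loss per round at time $T$ has the order of the clients' regret bound per round at time $\log T$. Logarithmic-regret clients give the rate $T\log\log T/\log T$, and clients with regret $O(\sqrt t)$ give $T/\sqrt{\log T}$.

## VII. TWV: An Extension for Large Federations

### A. Algorithm Design

The error bound in Lemma 8 falls quickly as the federation grows. However, the $\tau$ false rewards still multiply the regret bound by $a^{-\tau}$.

TWV avoids this factor by guessing the target after a constant number of rounds and verifying the guess later. The guess is wrong with probability $O(e^{-M})$, which pays for $o(M)$ rounds of misleading rewards.

A *vote with quota $n$* is taken as follows. Call a client *complete* if it has pulled every arm at least $n$ times. For each arm, sum over the complete clients the average of the first $n$ true rewards. Return an arm with the largest sum.

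**Algorithm 2 (TWV).** *Parameters:* times $s_0<s_1$, quotas $n_0,n_1$, a level $y\in(0,a/2]$, and integers $x\ge0$ and $b\ge1$. A *decoy* is a fresh $\mathrm{Ber}(y)$ sample.

1. **Guess.** Show $0$ in rounds $1,\dots,s_0$. Let $j$ be the result of a vote with quota $n_0$. Mark all clients as *held*.
2. **Verify.** In rounds $s_0+1,\dots,s_1$, show decoys on all arms other than $j$. On arm $j$, show $0$ to held clients and the true reward to released clients. Review each client once, at the end of the first round $t\in[s_0,s_1)$ at which one of the following holds:
   - (i) It has at least $n_1$ pulls of every arm other than $j$. Release it.
   - (ii) Condition (i) fails, and it has pulled $j$ exactly $x$ times after round $s_0$. Call it *overdrawn*. Release it if fewer than $b$ overdrawn clients have been released so far, and otherwise *refuse* it.

   Simultaneous reviews are processed in index order. Refused clients stay held.
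3. **Teach.** After round $s_1$, let $\hat k$ be the result of a vote with quota $n_1$. From then on, show the true reward on $\hat k$ and decoys on all other arms.

To a held client, $j$ looks like the worst arm. Such a client typically supplies many samples of the rival arms while seeing few false rewards on $j$. The allowance $x$ caps the number of these false rewards for released clients. The budget $b$ caps the number of clients whose samples are given up for this purpose.

### B. Theoretical Analysis

Throughout this subsection, $r(t)=1+\log t$.

**Theorem 10 (Performance of TWV).** Fix $K\ge2$, $\Delta\in(0,w)$ and $\xi>0$, and let $c:=1/(64\log(2/a))$. There is a constant $C=C(K,a,A,\Delta,\xi)$ with the following property. For every $M\ge C$, TWV has two parameter settings, both independent of $T$, which respectively guarantee
$$\text{(a)}\quad L(T)\le CM^{1+\xi}(1+\log T)+2MT\cdot M^{-(\Delta/w-\xi)M},$$
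$$\text{(b)}\quad L(T)\le CM(1+\log T)+2MT\cdot M^{-c\Delta^2M}$$
for all $T\ge1$, all instances with $\Delta_{\min}\ge\Delta$, and all clients in $\mathcal C$.

Let $L^*(M,T)$ be the infimum over servers of the worst-case loss over these instances and clients. Recall that $M_c=w\log T/(\Delta\log\log T)$.

**Theorem 11 (Sharp threshold).** Fix $K\ge3$ and $\Delta\in(0,w)$, and let $M,T\to\infty$.

(a) If $M/M_c\to\beta\in[0,1]$, then $L^*(M,T)=T^{1-\beta+o(1)}$.

(b) If $M/M_c\to\beta\in(1,\infty)$, then $L^*(M,T)=M(\log T)^{1+o(1)}$.

(c) If $M\ge\dfrac{2\log T}{c\Delta^2\log\log T}$, then $L^*(M,T)=\Theta(M\log T)$.

Equivalently, a federation of $M$ arbitrary logarithmic-regret clients can be taught at nearly logarithmic loss per client up to a horizon of $M^{(\Delta/w+o(1))M}$.

### C. Discussions: General Rewards

For a general reward law, a displayed $0$ may have probability zero under the target's true law, and the domination used above fails. The lower bounds still apply, since Bernoulli instances are a special case. The following upper bounds also hold.

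**Theorem 12 (General rewards).** Let the true rewards have arbitrary laws on $[0,1]$ with means in $[a,1-a]$, and let the clients lie in $\mathcal C$.

(a) For fixed $M$ and $q$, some server has $L(T)=O\big(T(r(\log T)\log\log T/\log T)^q\big)$ on every $q$-stable instance.

(b) For fixed $\Delta$ and all $M\ge\max\{4/\Delta,\log T\}$, some server has $L(T)=O(Mr(T))$ on every instance with $\Delta_{\min}\ge\Delta$.

## VIII. Conclusions

An anytime regret bound is enough to make a client teachable. In a fixed federation the optimal loss is nevertheless almost linear, because a few clients can withhold the deciding samples until the server has committed itself. Logarithmic loss per client becomes possible once the number of clients reaches the order $\log T/\log\log T$.

The results are worst-case and asymptotic. The hard clients are constructed for the purpose, and the constants in Theorem 10 are exponential in $s_0$. It remains open whether the factor $(\log T)^{o(1)}$ in Theorem 11(b) is necessary, and where the exact threshold lies for two arms or for general reward laws.

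## Appendix A. Lower Bounds

We realize rewards by independent i.i.d. tapes, read one entry per pull. For i.i.d. variables $X_i\in[0,1]$ with mean $\mu$,
$$\mathbb P\Big(\exists n\ge d:\ \frac1n\sum_{i\le n}X_i>\mu+\epsilon\Big)\le e^{-2\epsilon^2d},\tag{1}$$
and the same bound holds for the lower tail. This is Ville's inequality for the Hoeffding supermartingale $\exp(4\epsilon\sum_{i\le n}(X_i-\mu)-2\epsilon^2n)$. In this appendix, regular rounds have their own tapes.

**Proof of Lemma 3.** The regular rounds form a run of $\Pi$ in $P$ that is independent of $(D,F)$. They contribute at most the first term of the bound. The initial block contributes at most $\mathbb E[D\wedge t]$.

Condition on $(D,F)$ with $D\ge1$, and let $\mu_k$ be the mean of $P_k$. By (1), with probability at least $1-(K+2)/H$, all of the following hold:

- $|\bar X-\mu_F|\le\epsilon$;
- for all $n\ge D$, the first $n$ regular rewards of $F$ average at most $\mu_F+\epsilon$;
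- for all $k\ne F$ and $n\ge D$, the first $n$ regular rewards of $k$ average at least $\mu_k-\epsilon$.

On this event no hedge follows a pull of $F$, and a hedge follows a pull of $k\ne F$ only if $\mu_k<\mu_F$. Each hedge then has smaller regret than the regular pull before it, which is among the first $t\wedge\lfloor H\rfloor$ regular pulls. This gives the second term.

Off the event, there are at most $H$ hedges. They contribute at most $K+2$ to the conditional expectation, which gives the last term. ∎

**Proof of Lemma 4.** Condition on $D_m=d$ and $F_m=f_m$ for all $m\le q$. In the first $d$ rounds, no client pulls an arm on which the instances differ. The average $\bar X$ recorded by client $1$ therefore has the same law under both.

Let $v:=\mu_{1,1}-4\epsilon$. If $\mathbb P(\bar X\le v)\ge1/2$, work under $\mu$ on the event $\{\bar X\le v\}$. Otherwise, work under $\mu'$ on the event $\{\bar X>v\}$.

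Consider the running averages, for $n\ge T/4$, of client $1$'s regular tape for the target. Require them to be at least $\mu_{1,1}-\epsilon$ in the first case and at most $\mu'_{2,1}+\epsilon$ in the second. By (1), this fails with probability at most $e^{-2\epsilon^2d}\le1/T$. Both events therefore hold together with probability at least $1/4$.

We claim that client $1$ then makes at least $T/8$ non-target pulls or receives total absolute adjustment at least $\epsilon T/4$. Suppose that neither happens.

A hedge always pulls a different arm from the preceding regular round, so fewer than $T/8$ hedges pull the target. The target thus has more than $T-d-T/8-T/8\ge T/2$ regular pulls.

Take an integer $n\in[T/4,T/2]$. The adjustments change the average of the first $n$ regular target rewards by less than $\epsilon$. In the first case, the displayed average exceeds $\mu_{1,1}-2\epsilon\ge\bar X+2\epsilon$. In the second, it is below $\mu'_{2,1}+2\epsilon\le v-2\epsilon<\bar X-2\epsilon$.

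The $n$th regular target pull occurs before round $T$, and we have $n\ge d$ and $H\ge T$. It is therefore followed by a hedge on a non-target arm. This gives at least $T/4-1\ge T/8$ non-target pulls, a contradiction.

The conditional expected loss is hence at least $\frac14\min\{\Delta T/8,\epsilon T/4\}$. Multiplying by the probability of the conditioning event proves the lemma. ∎

**Proof of Theorem 5.** At every client, give arm $1$ mean $1/2$ and all arms $k\ge3$ mean $a$. Give arm $2$ mean $1/2-z_mw/6$, with $z_m$ as follows.

| | $m=1$ | $2\le m\le q$ | $m=q+1$ | $m>q+1$ |
|---|---|---|---|---|
| $\mu$ | $3$ | $3$ | $-2$ | $0$ |
| $\mu'$ | $1$ | $-3$ | $-2$ | $0$ |

Remove any $q-1$ clients. Under $\mu$, one of the clients $1,\dots,q$ remains, so the remaining $z_m$ sum to at least $1$. Under $\mu'$, one of the clients $2,\dots,q+1$ remains, so they sum to at most $-1$. Both instances are therefore $q$-stable, with targets $1$ and $2$.

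Lemma 4 applies with all $f_m=1$ and $\epsilon=w/48$. Let $F$ be uniform and independent of $D$.

(a) Use UCB1 as the base, and let $d=\lceil\log T/(2\epsilon^2)\rceil$. Let $D=d$ with probability $p:=r(d)/d$, and $D=0$ otherwise. For large $T$ we have $p\le1/4$. The monotonicity assumptions on $r$ give $\mathbb E[D\wedge t]\le r(t)$. By Lemma 3, the regret in an environment with gaps at least $g$ is at most
$$\frac{10K}g\,r(t)+r(t)+\frac{K+2}4\le A(g)r(t).$$
Hence $\Pi'\in\mathcal C$. Lemma 4 gives $L(T)=\Omega(T(p/K)^q)$, and $p=\Omega(r(\log T)/\log T)$.

(b) Let
$$\mathbb P(D=2^i)=\frac{\eta\,2^{-i}}{i(i+1)}\qquad(i\ge1),\tag{2}$$
and let $D=0$ otherwise. Then $\mathbb P(D\ge1)\le\mathbb ED=\eta$, and Lemma 3 gives the stated regret bound. If $\mathrm{Reg}(t;\Pi,P)\le C_P(1+\log t)$, the second term in Lemma 3 is at most $C_P\,\mathbb E[\mathbf 1\{D\ge1\}(1+2\epsilon^2D)]\le2C_P\eta$.

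Finally, apply Lemma 4 with $d$ the smallest power of two that is at least $\log T/(2\epsilon^2)$. ∎

## Appendix B. TAD: Performance Analysis

For a fixed strategy, the probabilities of the actions given the past do not depend on how rewards are generated. The likelihood ratio of a history under two reward processes is thus the product of the likelihood ratios of its rewards.

**Proof of Lemma 6.** Let $P'$ be the modified environment. Since $(1-h)P_k\le P'_k$, the likelihood ratio of $P$ to $P'$ on a history of length $t$ is at most $(1-h)^{-N_k(t)}$. Hence
$$\mathbb E_P\big[(t-N_k(t))(1-h)^{N_k(t)}\big]\le\mathbb E_{P'}[t-N_k(t)]\le B(g)r(t).$$
The event $\{N_k(t)\le t/2\}$ therefore contributes at most $2B(g)r(t)/t$ to $\mathbb E_P[(1-h)^{N_k(t)}]$. Its complement contributes at most $e^{-gt/2}\le2/(gt)\le2B(g)r(t)/t$. The tail bound follows from Markov's inequality. ∎

**Proof of Lemma 7.** The likelihood ratio of any finite history with respect to $P$ is at most $\prod_t\Lambda_t\le\Lambda$. ∎

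**Proof of Lemma 8.** Only zeros are shown up to round $\tau$. The pull counts are therefore independent across clients and independent of the true rewards.

Condition on the counts. Let $n_{(q)}$ be the $q$th smallest $n_m$, and suppose $n_{(q)}\ge1$. For $k\ne k_\dagger$, the difference between the scores of $k_\dagger$ and $k$ has mean at least $\Gamma_q$. It is a sum of independent terms whose squared ranges total at most $2M/n_{(q)}$. With $\lambda:=\Gamma_q^2/(Mq)$, Hoeffding's inequality bounds the conditional error probability by
$$Ke^{-\lambda qn_{(q)}}\le K\sum_{|J|=q}\ \prod_{m\in J}e^{-\lambda n_m}.$$
This bound also holds trivially when $n_{(q)}=0$.

Lemma 6, in the all-zero environment with $h=g=1-e^{-\lambda}$, gives
$$\mathbb Ee^{-\lambda n_m}\le\sum_k\mathbb Ee^{-\lambda N_{k,m}(\tau)}\le\frac{4KB(g)r(\tau)}\tau.$$
Taking expectations and using independence completes the proof. ∎

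**Proof of Theorem 9.** On $\{\hat k=k_\dagger\}$, each client's run coincides with the run in which step 4 always uses $k_\dagger$. Since $\mathrm{Ber}(0)\le a^{-1}\mathrm{Ber}(\mu_{k_\dagger,m})$, the latter run is $a^{-\tau}$-dominated by the environment with the true law on $k_\dagger$ and zeros elsewhere. That environment has gaps at least $a$. Thus
$$L(T)\le2M\big[\tau+a^{-\tau}B(a)r(T)+T\,\mathbb P(\hat k\ne k_\dagger)\big].\tag{3}$$
The first two terms are $O(T^{(1+\alpha)/2})$. Lemma 8 bounds the third, since $r(\tau)/\tau=O(r(\log T)/\log T)$. Optimality follows from Theorem 5(a). ∎

## Appendix C. TWV: Performance Analysis

### A. Votes

If at most $M$ independent events each have probability at most $p\le1$, a union bound over subsets gives
$$\mathbb P(\text{at least }u\text{ of them occur})\le2^Mp^u.\tag{4}$$

**Lemma 13.** Let the true rewards have any laws on $[0,1]$ with means in $[a,1-a]$, and let $\Delta_{\min}\ge\Delta$. Fix $\gamma>0$, a client $m$ and a quota $n$. There is an event $G_m(n)$, determined by the true reward tapes of the other clients, with
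$$\mathbb P(G_m(n)^c)\le K2^Me^{-\gamma^2Mn}.$$
On $G_m(n)$, the vote returns $k_\dagger$ whenever the number $u$ of incomplete clients other than $m$ satisfies $wu+\gamma M+2\le\Delta M$.

*Proof.* Let $\hat\mu_{k,i}$ be the average of the first $n$ entries on the tape of arm $k$ at client $i$. Let $G_m(n)$ be the event that, for every set $S$ of clients other than $m$ and every $k\ne k_\dagger$,
$$\sum_{i\in S}(\hat\mu_{k_\dagger,i}-\hat\mu_{k,i})>\sum_{i\in S}(\mu_{k_\dagger,i}-\mu_{k,i})-\gamma M.$$
Hoeffding's inequality and a union bound give the stated probability.

Now take $S$ to be the set of complete clients other than $m$. The right side is at least $\Delta M-w(u+1)-\gamma M$. Client $m$ changes the score difference by at most $1$, so that difference is positive. ∎

### B. Proof of Theorem 10

Throughout, $M$ is large. All asymptotic estimates in $M$ are uniform over the instances, the clients and $T$. If $T<s_1$, we continue the run to round $s_1$ in order to define $\hat k$.

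**Parameters.** Take $\gamma=\min\{\Delta/4,\xi w/5\}$ in case (a) and $\gamma=\Delta/4$ in case (b). In both cases put
$$\rho=(2e)^{-1/\gamma},\qquad n_0=\lceil2/\gamma^2\rceil,\qquad s_1=\lfloor M/\log M\rfloor,$$
and choose a constant $s_0$ with $4K2^{n_0}B(1/2)r(s_0)/s_0\le\rho$.

In case (a), choose a constant $y\in(0,a/2]$ with $-\log(1-2y)\le\gamma^3$, and put
$$n_1=\lceil\gamma^{-2}\log M\rceil,\qquad x=\Big\lfloor\frac{\gamma\log M}{\log(1/a)}\Big\rfloor,\qquad b=\lceil\gamma M\rceil.$$

In case (b), put
$$y=a/2,\qquad n_1=\Big\lfloor\frac{\log M}{2\log(2/a)}\Big\rfloor,\qquad x=0,\qquad b=M.$$
Every client is then released at time $s_0$.

**Scripts.** Let $\omega_m$ consist of client $m$'s internal randomness, true reward tapes and decoy tapes. The $\omega_m$ are independent.

A *script* $(j,e,k)$ specifies a guess $j$, a final arm $k$, and an instruction $e\in\{\mathrm{release},\mathrm{hold}\}$ to be applied if the client is reviewed. A client's run under a fixed script is a function of $\omega_m$ alone. Whether it becomes overdrawn depends only on $\omega_m$ and $j$. Its actual run equals its run under $(j,e,\hat k)$, where $e=\mathrm{hold}$ if it is refused and $e=\mathrm{release}$ otherwise.

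For a given client, let $P^j$ be the environment with its true law on $j$ and $\mathrm{Ber}(y)$ elsewhere. Let $Z^j$ have reward $0$ on $j$ and $\mathrm{Ber}(y)$ elsewhere. In both, reward $0$ has probability at least $a$ on every arm. In $P^j$, each of the rewards $0$ and $1$ has probability at least $y$ on every arm, and arm $j$ is best by at least $a/2$. Lemma 7 gives three facts.

- **(D1)** Up to round $s_1$, the run under $(j,\mathrm{hold},k)$ is $a^{-s_0}$-dominated by $Z^j$.
- **(D2)** Up to round $s_1$, the run under $(j,\mathrm{release},k)$ is $a^{-s_0-x}$-dominated by $P^j$. If $k=j$, this holds for all rounds.
- **(D3)** The whole run under any $(j,e,k_\dagger)$ is $y^{-s_1}$-dominated by $P^{k_\dagger}$.

**Step 1: overdrawing is unlikely in case (a).** We show that, for each fixed $j$, a client becomes overdrawn with probability at most $\rho$.

Take a constant $\kappa\in(0,1)$ and let $s=\lceil M^\kappa\rceil$, so that $s_0<s<s_1$. Consider the held run. If $N_j(s)<x$ and $N_k(s)\ge n_1$ for all $k\ne j$, then the client is reviewed under (i) and is not overdrawn.

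Arm $j$ has gap $y$ in $Z^j$. By (D1) and Markov's inequality,
$$\mathbb P(N_j(s)\ge x)\le\frac{a^{-s_0}B(y)r(s)}x\ \longrightarrow\ \frac{a^{-s_0}B(y)\log(1/a)}\gamma\,\kappa\qquad(M\to\infty).$$
Choose $\kappa$ so that this limit is below $\rho$. Then choose $h\in(0,1)$ with $-\log(1-h)\le\kappa\gamma^2/2$.

For $k\ne j$, the mixture in Lemma 6 puts arm $k$ at least $h(1-y)\ge h/2$ above the other arms of $Z^j$. Hence
$$\mathbb P(N_k(s)<n_1)\le\frac{4a^{-s_0}B(h/2)r(s)}{(1-h)^{n_1}s}=O(M^{-\kappa/2}\log M).$$
A union bound proves the claim.

**Step 2: a rare event that does not involve client $m$.** Let $E_m$ be the union of the following events:

- $G_m(n_0)$ fails;
- at least $\gamma M$ other clients are incomplete at the first vote;
- in case (a) only, at least $\gamma M$ other clients become overdrawn under the fixed guess $k_\dagger$.

The first event has probability at most $Ke^{-M}$. By Lemma 6 in the all-zero environment with $h=g=1/2$, each client is incomplete at the first vote with probability at most $\rho$. By (4) and Step 1, each of the last two events has probability at most $2^M\rho^{\gamma M}=e^{-M}$.

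Thus $\mathbb P(E_m)\le(K+2)e^{-M}$, and $E_m$ is independent of $\omega_m$.

Outside $E_m$, Lemma 13 gives $j=k_\dagger$, because $2\gamma M+2\le\Delta M$. Moreover, client $m$ is not refused, since a refusal requires $b$ other overdrawn clients.

**Step 3: the loss when the final vote is correct.** Let $\ell_m(j,e,k)$ be client $m$'s sum of global gaps and absolute adjustments over $T$ rounds under a script. On $\{\hat k=k_\dagger\}$, its actual loss is at most
$$\ell_m(k_\dagger,\mathrm{release},k_\dagger)+\mathbf 1\{E_m\}\sum_{j,e}\ell_m(j,e,k_\dagger).$$
A non-target pull costs at most $2$, and an altered target pull costs at most $1$. By (D2), the first term has expectation at most
$$s_0+x+2a^{-s_0-x}B(a/2)r(T).$$
By independence and (D3), the second has expectation at most
$$2K(K+2)e^{-M}\big(s_1+2y^{-s_1}B(a/2)r(T)\big).$$
This is $O(r(T))$, because $s_1=o(M)$. Summing over clients gives
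$$L(T)\le CMa^{-x}r(T)+2MT\,\mathbb P(\hat k\ne k_\dagger).\tag{5}$$
Here $a^{-x}\le M^\gamma\le M^\xi$ in case (a), and $a^{-x}=1$ in case (b).

**Step 4(a): the final vote in case (a).** Let $I_m$ be the event that, for some $j$, one of the following holds at time $s_1$:

- under guess $j$ and instruction hold, some arm has fewer than $n_1$ pulls;
- under guess $j$ and instruction release, arm $j$ has fewer than $n_1$ pulls.

The events $I_m$ are independent. For the first possibility, use (D1) and Lemma 6 with $h=2y$ and $g=y$. For the second, use (D2) and Markov's inequality. This yields
$$\mathbb P(I_m)\le\frac{4K^2a^{-s_0}B(y)r(s_1)}{(1-2y)^{n_1}s_1}+\frac{Ka^{-s_0-x}B(a/2)r(s_1)}{s_1-n_1}\le M^{-1+\gamma+o(1)}.$$

In the actual run, a client that is never released follows its held run up to round $s_1$. A client released under (i) already has $n_1$ pulls of all arms other than $j$. Every incomplete client therefore either satisfies $I_m$ or is one of at most $b$ released overdrawn clients.

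Put $u_*:=(\Delta-3\gamma)M/w$. For large $M$, we have $w(u_*+b)+\gamma M+2\le\Delta M$. Lemma 13 and (4) give
$$\mathbb P(\hat k\ne k_\dagger)\le K2^MM^{-M}+2^MM^{-(1-\gamma-o(1))u_*}\le M^{-(\Delta/w-\xi)M}.$$
The last step uses $(1-\gamma)(\Delta-3\gamma)\ge\Delta-4\gamma$, $4\gamma/w<\xi$ and $\Delta<w$.

**Step 4(b): the final vote in case (b).** Now let $I_m$ be the event that, for some guess $j$ and instruction release, some arm has fewer than $n_1$ pulls at time $s_1$. These events are independent, and every incomplete client satisfies $I_m$.

All means in $P^j$ are at most $1-a$, so Lemma 6 applies with $h=1-a/2$ and $g=a/2$. Together with (D2), it gives
$$\mathbb P(I_m)\le\frac{4K^2a^{-s_0}(2/a)^{n_1}B(a/2)r(s_1)}{s_1}\le M^{-1/2+o(1)}.$$
By Lemma 13 and (4) with $u=\gamma M$,
$$\mathbb P(\hat k\ne k_\dagger)\le K2^Me^{-\Delta^2Mn_1/16}+2^MM^{-(1/8-o(1))\Delta M}\le M^{-c\Delta^2M}.$$
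Substituting the two error bounds into (5) proves the theorem. ∎

### C. Proof of Theorem 11

**Upper bounds.** If $M/M_c\to\beta>0$, then $(\Delta/w)M\log M=(\beta+o(1))\log T$. The second term in Theorem 10(a) is then $MT^{1-\beta(1-\xi w/\Delta)+o(1)}$, and the first is $O(M(\log T)^{1+\xi})$. Since $\xi>0$ is arbitrary, the upper bounds in (a) and (b) follow. For $\beta=0$, use $L(T)\le2MT$.

In case (c), $c\Delta^2M\log M\ge\log T$ for large $T$, so Theorem 10(b) gives $O(M\log T)$.

**Lower bound in (a).** Let $q=\lceil M\Delta/w\rceil+2$, which is at most $M$ for large $M$. Define two instances as follows.

- At client $1$, arms $1$ and $2$ have means $(1-a,a)$ in both instances.
- At clients $2,\dots,q$, they have means $(1-a,a)$ under $\mu$ and $(a,1-a)$ under $\mu'$.
- All other means equal $a$.

The targets are $1$ and $2$, and both global gaps are at least $(q-2)w/M\ge\Delta$. Lemma 4 applies with $\epsilon=w/8$, $f_1=1$ and $f_2=\dots=f_q=3$.

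Let every client be an auditing client with base UCB1, a uniform independent $F$, and $D$ distributed as in (2) with $\eta=1/4$. This strategy lies in $\mathcal C$ by Lemma 3. Let $d$ be the smallest power of two that is at least $\log T/(2\epsilon^2)$. Each factor in the product of Lemma 4 equals $(\log T)^{-1-o(1)}$. Since $q=(\beta+o(1))\log T/\log\log T$, the loss is at least $T^{1-\beta-o(1)}$.

**Lower bounds in (b) and (c).** As observed in [5], [1], UCB1 explores whatever rewards it is shown. Indeed, some arm receives its $\lceil T/K\rceil$th pull at a time $t\in[T/K,T]$. For large $T$, its index is then at most $2$. Every arm $k$ therefore has $\sqrt{2\log t/N_k(t-1)}\le2$, and so $N_k(T)\ge\frac12\log(T/K)$. With UCB1 clients, every server thus has $R_F(T)=\Omega(M\log T)$. ∎

## Appendix D. General Rewards: Proof of Theorem 12

(a) Run TAD with $\tau=\big\lfloor\frac{(1-\alpha)\log T}{2q\log\log T}\big\rfloor$. In step 4, independently replace each reward of $\hat k$ by $0$ with probability $\zeta:=(\log T)^{-q}$.

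The proof of Lemma 8 uses only that rewards lie in $[0,1]$, so the lemma still holds. Consider the run that always teaches $k_\dagger$. It is $\zeta^{-\tau}$-dominated by the environment of its own teaching phase, whose gaps are at least $a/2$ for large $T$. As in (3),
$$L(T)\le2M\big[\tau+\zeta^{-\tau}B(a/2)r(T)+\zeta T+T\,\mathbb P(\hat k\ne k_\dagger)\big].$$
The claim follows from $\zeta^{-\tau}\le T^{(1-\alpha)/2}$ and $r(\tau)/\tau=O(r(\log T)\log\log T/\log T)$.

(b) Let $\gamma=\Delta/4$, and take $\rho$ and $n_0$ as in Appendix C. Choose a constant $s$ with $4K(2/a)^{n_0}B(a/2)r(s)/s\le\rho$.

Show the true rewards for $s$ rounds, and let $\hat k$ be the result of a vote with quota $n_0$. Afterwards, leave $\hat k$ unchanged. On every other arm, independently show the true reward with probability $a/2$ and show $0$ otherwise.

By Lemma 6 with $h=1-a/2$ and $g=a/2$, each client is incomplete with probability at most $\rho$, independently of the others. Lemma 13 and (4) give $\mathbb P(\hat k\ne k_\dagger)\le(K+1)e^{-M}$.

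The run that always teaches $k_\dagger$ never alters a target reward. It is $(2/a)^s$-dominated by the environment of its own teaching phase, whose gaps are at least $a/2$. Hence
$$L(T)\le2M(2/a)^sB(a/2)r(T)+2(K+1)MTe^{-M},$$
which is $O(Mr(T))$ when $M\ge\log T$. ∎
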